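\documentclass[journal,10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Stability and Oscillation of a Discrete-Time Competing Virus Model Beyond the Monotone Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discrete-time competing virus model of Par\'e, Vrabac, Sandberg, and Johansson on strongly connected networks, for sampling parameters $h$ up to their well-posedness bound $h_{\max}$. We extend their threshold theorem to the case in which exactly one virus is above its threshold and has positive healing rates. Earlier stability proofs for this case need $h$ to be small enough to make the dynamics monotone, which can force $h\le h_{\max}/2$. We prove that the endemic equilibrium is locally exponentially stable for all $h\le h_{\max}$. It attracts every state in which that virus is present if $h\le\frac89h_{\max}$, and for all $h\le h_{\max}$ if the healing rates of that virus are equal. We then show that global stability can fail for $h<h_{\max}$. On very large directed networks with nearly equal healing rates, an open set of parameters supports exponentially many sustained oscillation patterns, each on an open set of initial conditions.
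\end{abstract}

\section{Introduction}

Diseases, opinions, and products compete for the same hosts as they spread over networks, and they are observed only at intervals, such as once a week or once a year. Models fitted to such observations are therefore often posed in discrete time. Since the sampling interval is set by the data and not by the analyst, it matters whether the predictions of a model remain valid when the interval is long.

In continuous time, a single SIS virus on a strongly connected network either dies out or converges to a unique endemic state, according to a spectral threshold \cite{ly,fall}. Competing viruses are treated in, for example, \cite{bivirus,ye}. A discrete-time single virus model was analyzed in \cite{dtjournal}, and Par\'e, Vrabac, Sandberg, and Johansson \cite{source} generalized it to any number of viruses. Their model is well posed when, at each node, the healing probabilities and the total infection probability per step are each at most one. We write this requirement as $h\le h_{\max}$. Their main theorem states that the healthy state is globally asymptotically stable if no virus is above its threshold. When exactly one virus is above its threshold, they state that its endemic equilibrium is locally stable, and they report simulations that suggest global stability.

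The available stability proofs above the threshold assume that the \emph{sum} of the healing and infection probabilities is at most one:
\begin{equation}\label{eq:old}
h\Big(\delta_i+\sum_j\beta_{ij}\Big)\le1\quad\text{for every node }i.
\end{equation}
This condition makes the single virus dynamics order preserving, and in the worst case it means $h\le h_{\max}/2$. Under \eqref{eq:old}, Prasse and Van Mieghem \cite{prasse} proved local stability and convergence from below; the local statement in \cite{source} relies on their theorem. Liu, Cui, Li, and Buss \cite{liu} proved global stability for one virus under \eqref{eq:old}, and left its relaxation as future work. Gracy, Liu, Ba\c{s}ar, and Uribe \cite{gracy} treated two viruses under the analogous condition. Cycles are known to occur in discrete-time SIS models \cite{allen,ahn}, but for parameters outside the well-posed range considered here; see the discussions of \cite{ahn} in \cite{prasse,liu}. To our knowledge, neither local nor global stability has been decided for the whole range $h\le h_{\max}$.

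We decide both questions. Suppose that exactly one virus is above its threshold and that its healing rates are positive. Its endemic equilibrium is then locally exponentially stable for every $h\le h_{\max}$ (Theorem~\ref{thm:local}). It is globally stable, among states in which this virus is present, under a condition much weaker than \eqref{eq:old} (Theorem~\ref{thm:global}). This condition holds if $h\le\frac89h_{\max}$, and it holds for all $h\le h_{\max}$ if the healing rates of the virus are equal. However, well-posedness alone does not give global stability (Theorem~\ref{thm:osc}): the factor $\frac89$ cannot be replaced by $1$, and ``equal'' cannot be replaced by ``nearly equal.'' We also give the exact form of the theorem of \cite{source} on the healthy state, from which one boundary case must be excluded.

Section~\ref{sec:mod} recalls the model and its assumptions. Section~\ref{sec:analysis} contains the stability results, and Section~\ref{sec:osc} constructs the oscillating networks. Section~\ref{sec:con} lists what remains open.

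\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\0$ and $\1$ for the vectors of zeros and ones. Inequalities between vectors are entrywise, and $x\gg y$ means that $x_i>y_i$ for all $i$. The maximum norm is $\|\cdot\|$ and the spectral radius is $\rho(\cdot)$. Stochastic means row stochastic. We use the standard Perron--Frobenius theory of irreducible and primitive matrices \cite[Ch.~8]{horn}.

\section{Competing Virus Model}\label{sec:mod}

Let $x_i^k[t]$ be the level of virus $k\in[m]$ at node $i\in[n]$. The model of \cite{source} is
\begin{equation}\label{eq:dis}
x_i^k[t+1]=(1-h\delta_i^k)x_i^k[t]+h\Big(1-\sum_{l=1}^m x_i^l[t]\Big)\sum_{j=1}^n\beta_{ij}^kx_j^k[t],
\end{equation}
with healing rates $\delta_i^k$ and infection rates $\beta_{ij}^k$. Put $B^k=[\beta^k_{ij}]$, $D^k=\diag(\delta_i^k)$, and
\[
M^k=I-hD^k+hB^k,\qquad
\D=\Big\{(x^1,\dots,x^m): x^k\ge\0,\ \sum_k x^k\le\1\Big\}.
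\]
Virus $k$ is \emph{above its threshold} if $\rho(M^k)>1$. The following assumptions are those of \cite{source}.

\begin{assumption}\label{a:x0}
The initial state lies in $\D$.
\end{assumption}
\begin{assumption}\label{a:pos}
All rates are nonnegative, $h>0$, and $n>1$.
\end{assumption}
\begin{assumption}\label{a:h}
The sampling parameter satisfies $h\le h_{\max}$, where
\[
1/h_{\max}=\max\Big\{\max_{i,k}\delta_i^k,\ \max_i\sum_{k=1}^m\sum_{j=1}^n\beta_{ij}^k\Big\}.
\]
\end{assumption}
\begin{assumption}\label{a:irr}
Every $B^k$ is irreducible.
\end{assumption}

Under these assumptions each $M^k$ is nonnegative and irreducible. We need two known facts.

\begin{lemma}[{\cite[Lemma 1]{source}}]\label{lem:box}
Under Assumptions \ref{a:x0}--\ref{a:h}, the state of \eqref{eq:dis} lies in $\D$ for all $t\ge0$.
\end{lemma}

\begin{prop}[\cite{ly,fall}]\label{prop:end}
Suppose that Assumptions \ref{a:pos}--\ref{a:irr} hold, that $\rho(M^l)>1$, and that $\delta^l_i>0$ for all $i$. Then $(I-\diag(x))B^lx=D^lx$ has exactly one nonzero solution $\tilde x$ in $[0,1]^n$, and $\0\ll\tilde x\ll\1$.
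\end{prop}

The cited results assume that $B^l-D^l$ has an eigenvalue with positive real part, which is equivalent to $\rho(M^l)>1$. We call $(\0,\dots,\tilde x,\dots,\0)$, with $\tilde x$ in position $l$, the \emph{endemic equilibrium of virus $l$}. The origin is the \emph{healthy state}. Stability is always meant relative to $\D$.

\section{Analysis}\label{sec:analysis}

We begin with the healthy state.

\begin{definition}
The system \eqref{eq:dis} is \emph{exceptional} if $m=1$, $hD^1=I$, and $hB^1$ is stochastic and not primitive.
\end{definition}

Exceptional systems have $\rho(M^1)=1$ and are allowed in \cite[Theorem 1]{source}. The next result shows that they, and only they, have to be removed from that statement. Its proof uses the usual linear Lyapunov function, as in \cite{fall}.

\begin{theorem}\label{thm:healthy}
Suppose that Assumptions \ref{a:x0}--\ref{a:irr} hold. If the system is not exceptional, then $x^k[t]\to\0$ for each $k$ with $\rho(M^k)\le1$. The healthy state is asymptotically stable with domain of attraction $\D$ if and only if the system is not exceptional and $\rho(M^k)\le1$ for all $k$.
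\end{theorem}
\begin{proof}
Let $u\gg\0$ be a left Perron vector of $M^k$ and let $\sigma_i=\sum_lx_i^l$. Then
\begin{equation}\label{eq:lin}
u^\top x^k[t+1]=\rho(M^k)\,u^\top x^k[t]-h\sum_iu_i\sigma_i[t](B^kx^k[t])_i .
\end{equation}
Thus $u^\top x^k$ is nonincreasing if $\rho(M^k)\le1$, and it tends to zero if $\rho(M^k)<1$.

Let $\rho(M^k)=1$. If $M^k$ is not primitive, its diagonal is zero, so $hD^k=I$ and $M^k=hB^k$. An irreducible substochastic matrix of spectral radius one is stochastic. Assumptions \ref{a:h} and \ref{a:irr} then force $m=1$, so the system is exceptional. Suppose instead that $M^k$ is primitive. On the limit set of a trajectory, $u^\top x^k$ is constant. Hence every term of the sum in \eqref{eq:lin} vanishes there, and $x^k$ evolves by $x^k\mapsto M^kx^k$. A nonzero $x^k$ would become strictly positive after finitely many steps, making the sum positive. So $x^k=\0$ on the limit set. This proves the first claim and the ``if'' part of the second.

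Conversely, $u^\top x^k[t+1]\ge(1-\max_i\sigma_i[t])\rho(M^k)u^\top x^k[t]$, so the healthy state is unstable if $\rho(M^k)>1$. In an exceptional system, $hB^1$ maps the indicator vector of each of its cyclic classes to that of a different class. The map \eqref{eq:dis} does the same, so these vectors form a nonzero periodic orbit.
\end{proof}

For the rest of this section we fix a virus $l$ as in Proposition~\ref{prop:end} and write
\[
W=[w_{ij}]=hB^l,\quad d_i=h\delta_i^l,\quad a_i=1-d_i,\quad b_i=\sum_jw_{ij},\quad \tilde y=W\tilde x .
\]
Then $0<d_i\le1$, $0<\tilde y_i<b_i\le1$, and
\begin{equation}\label{eq:eq}
(1-\tilde x_i)\tilde y_i=d_i\tilde x_i .
\end{equation}
In the absence of the other viruses, virus $l$ evolves by the map $f$ given by
\begin{equation}\label{eq:f}
f_i(x)-a_i=(1-x_i)\big((Wx)_i-a_i\big).
\end{equation}

Without \eqref{eq:old}, the Jacobian of $f$ at $\tilde x$ can have negative diagonal entries. We bound each eigenvalue in a weighted norm that depends on the argument of that eigenvalue. The weights interpolate between $\tilde x$ and $\1-\tilde x$ by means of H\"older's inequality, in the manner of Kingman's convexity theorem \cite{kingman}.

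\begin{theorem}\label{thm:local}
Suppose that Assumptions \ref{a:x0}--\ref{a:irr} hold, that $\rho(M^l)>1$, and that $\delta_i^l>0$ for all $i$. The Jacobian of \eqref{eq:dis} at the endemic equilibrium of virus $l$ has spectral radius less than one if and only if
\begin{equation}\label{eq:inv}
\rho\big(I-hD^k+h(I-\diag(\tilde x))B^k\big)<1\quad\text{for all }k\ne l.
\end{equation}
In particular, this equilibrium is locally exponentially stable if $\rho(M^k)\le1$ for all $k\neq l$.
\end{theorem}
\begin{proof}
With virus $l$ listed first, the Jacobian is block triangular. Its diagonal blocks are the matrices in \eqref{eq:inv} and
\[
J=\diag(1-s_i)+(I-\diag(\tilde x))W,\qquad s_i=d_i+\tilde y_i\in(0,2).
\]
The $k$th matrix in \eqref{eq:inv} is nonnegative, at most $M^k$, and different from $M^k$, so its spectral radius is less than $\rho(M^k)$. It remains to show that $\rho(J)<1$.

Suppose that $Jz=\lambda z$ with $z\ne\0$ and $|\lambda|\ge1$. Let $\phi$ be the argument of $\lambda$, and put $c=(1+\cos\phi)/2$. Since $|1-s_i|<1$, the quantity $|\lambda-1+s_i|$ does not increase when $\lambda$ is replaced by $\lambda/|\lambda|$. By the weighted arithmetic--geometric mean inequality,
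\[
|\lambda-1+s_i|^2\ge c\,s_i^2+(1-c)(2-s_i)^2\ge\big(s_i^c(2-s_i)^{1-c}\big)^2 .
\]
Let $v_j=\tilde x_j^c(1-\tilde x_j)^{1-c}$. H\"older's inequality and $b_i\le1$ give $(Wv)_i\le\tilde y_i^c(1-\tilde y_i)^{1-c}$. Scale $z$ so that $\max_j|z_j|/v_j=1$. For every $i$ that attains this maximum, the $i$th row of $Jz=\lambda z$ and \eqref{eq:eq} give
\begin{equation}\label{eq:chain}
s_i^c(2-s_i)^{1-c}v_i\le(1-\tilde x_i)\sum_jw_{ij}|z_j|\le(1-\tilde x_i)(Wv)_i\le d_i^c(1-\tilde y_i)^{1-c}v_i .
\end{equation}
Now $d_i<s_i$, and $1-\tilde y_i\le2-s_i$ with equality only if $d_i=1$. Therefore $c=0$, $d_i=1$, and equality holds throughout \eqref{eq:chain}. In particular, every $j$ with $w_{ij}>0$ also attains the maximum. By irreducibility, $d_i=1$ for all $i$. But then $M^l=W$ is substochastic, contradicting $\rho(M^l)>1$.
\end{proof}

The global result rests on two elementary inequalities. For $p,r\in(0,1)$, let
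\[
S(p,r)=\sqrt{r(1-r)(1-p)/p}.
\]

\begin{lemma}\label{lem:ineq}
Let $b\in[0,1]$ and $a\ge\max\{b/8,(4b-3)/5\}$. For distinct $p,r\in(0,1)$,
\begin{align}
(bp-a)\big(1-p+S(p,r)\big)&<p\,(1-bp+a),\label{eq:A}\\
(bp-a)\big(1-p+S(p,r)\big)&<p\,(1-bp+br).\label{eq:B}
\end{align}
\end{lemma}
\begin{proof}
Write $S=S(p,r)$. The right sides minus the left sides are
\[
p-(bp-a)(1+S)\qquad\text{and}\qquad p(1-b)+a(1-p)+bpr-(bp-a)S .
\]
Both are affine in $(a,b)$ and increasing in $a$. It therefore suffices to check the vertices $(a,b)=(0,0)$, $(\frac19,\frac89)$, $(\frac15,1)$ of the curve $a=\max\{b/8,(4b-3)/5\}$. At $(0,0)$ both expressions equal $p$.

At $(\frac15,1)$ we need $(5p-1)S<\min\{1,\,1-p+5pr\}$. We have $(5p-1)S<4pS=4\sqrt{p(1-p)r(1-r)}$. The last quantity is at most $1$, and it is also at most $\sqrt{20(1-p)pr}\le1-p+5pr$.

At $(\frac19,\frac89)$ we need $(8p-1)S<\min\{1+p,\,1+8pr\}$, and we may assume $p>1/8$. Since $r(1-r)\le1/4$,
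\[
4p\big[(1+p)^2-(8p-1)^2S^2\big]\ge4p(1+p)^2-(8p-1)^2(1-p)=(2p-1)^2(17p-1)\ge0 .
\]
Equality throughout would require $p=r=1/2$, which is excluded. Finally, $(8-1/p)^2(1-p)$ is at most $(11/2)^2$ for $p\le2/5$, and at most $49\cdot\frac35$ for $p\ge2/5$. Both bounds are less than $32$, so
\[
(8p-1)^2S^2\le(8-1/p)^2(1-p)\,pr<32pr\le(1+8pr)^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:global}
Suppose that Assumptions \ref{a:x0}--\ref{a:irr} hold, that $\rho(M^l)>1\ge\rho(M^k)$ for all $k\ne l$, and that $\delta_i^l>0$ for all $i$. Suppose also that each node $i$ satisfies at least one of the conditions
\begin{gather}
d_i+\tilde y_i\le1,\label{eq:C1}\\
8d_i+b_i\le8\quad\text{and}\quad5d_i+4b_i\le8.\label{eq:C2}
\end{gather}
Then the endemic equilibrium of virus $l$ is asymptotically stable with domain of attraction $\{(x^1,\dots,x^m)\in\D:x^l\ne\0\}$. All other trajectories converge to the healthy state.
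\end{theorem}
\begin{proof}
The system is not exceptional, since $\rho(M^l)>1$. By Theorem~\ref{thm:healthy}, $e[t]=\sum_{k\ne l}x^k[t]$ tends to $\0$, which proves the last claim. Stability follows from Theorem~\ref{thm:local}. We write $x=x^l$, assume $x[0]\ne\0$, and show that $x[t]\to\tilde x$.

\emph{Step 1: Persistence.} Either condition implies $a_i>0$, so a positive entry of $x$ stays positive. Once $e\ll\1$, a zero entry $x_i$ becomes positive whenever $(Wx)_i>0$. Hence $x[t]\gg\0$ for all large $t$. Choose $\epsilon>0$ with $(1-2\epsilon)\rho(M^l)\ge1$, and choose $t_0$ such that $x[t]\gg\0$ and $e[t]\le\epsilon\1$ for $t\ge t_0$. Scale a right Perron vector $v\gg\0$ of $M^l$ so that $v\le x[t_0]$ and $v_i\le a_i\epsilon$ for all $i$.

Suppose that $t\ge t_0$ and $x[t]\ge v$. If $x_i[t]>\epsilon$, then $x_i[t+1]\ge a_i\epsilon\ge v_i$. Otherwise $x_i[t+1]\ge(1-2\epsilon)(M^lx[t])_i\ge v_i$. So $x[t]\ge v$ for all $t\ge t_0$. The limit set $\Omega$ of $x[t]$ is compact, and $f(\Omega)=\Omega$ because $e[t]\to\0$. Since $1-f_i(x)\ge d_ix_i$, we obtain $\Omega\subset(0,1)^n$.

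\emph{Step 2: Reduction to one node.} Let $o(p)=p/(1-p)$, and let $R\ge1$ be the least number such that
\[
1/R\le o(x_j)/o(\tilde x_j)\le R\quad\text{for all }x\in\Omega,\ j\in[n].
\]
We must show that $R=1$. Suppose that $R>1$. Fix a node $i$, drop the subscript from $a_i,b_i,d_i$, and put $q=\tilde y_i/b\in(0,1)$. By \eqref{eq:eq}, $d\,o(\tilde x_i)=bq$. Let $\underline x$ and $\overline x$ be the minimum and maximum of $x_i$ on $\Omega$. We will prove that
\begin{equation}\label{eq:goal}
d\,o(\underline x)>bq/R\qquad\text{and}\qquad d\,o(\overline x)<Rbq .
\end{equation}
Since $i$ is arbitrary, this contradicts the minimality of $R$.

The increasing function $\psi_r(p)=rp/(1-p+rp)$ multiplies $o(p)$ by $r$. It is concave for $r>1$ and convex for $r<1$. Put $L=\psi_{1/R}(q)$ and $H=\psi_R(q)$, so that $q/R<L<q<H<Rq$. On $\Omega$ we have $\psi_{1/R}(\tilde x_j)\le x_j\le\psi_R(\tilde x_j)$. Jensen's inequality with the weights $w_{ij}/b$ gives
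\[
bL\le(Wx)_i\le bH\quad\text{for all }x\in\Omega.
\]
Set $\alpha=bH-a$, $\gamma=bL-a$, and $\Delta=\alpha-\gamma=b(H-L)$. All three are less than one. Every point of $\Omega$ is the image of a point of $\Omega$, so \eqref{eq:f} yields
\begin{equation}\label{eq:ext}
\overline x-a\le\begin{cases}(1-\overline x)\alpha,&\alpha\le0,\\(1-\underline x)\alpha,&\alpha>0,\end{cases}
\qquad
\underline x-a\ge\begin{cases}(1-\underline x)\gamma,&\gamma\le0,\\(1-\overline x)\gamma,&\gamma>0.\end{cases}
\end{equation}
If $\alpha\le0$, the first bound says that $d\,o(\overline x)\le bH<Rbq$. If $\gamma\le0$, the second says that $d\,o(\underline x)\ge bL>bq/R$. It remains to prove the upper bound in \eqref{eq:goal} when $\alpha>0$ and the lower bound when $\gamma>0$. Since $\gamma<\alpha$, we assume from now on that $\alpha>0$.

\emph{Step 3: Nodes that satisfy \eqref{eq:C1}.} Here $\gamma<bq-a\le0$, so only the upper bound is needed. Since $\tilde x_i=\tilde y_i/(d+\tilde y_i)\ge bq$, we have
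\[
\overline x<a+\alpha=b\,\psi_R(q)\le\psi_R(bq)\le\psi_R(\tilde x_i),
\]
which is that bound.

\emph{Step 4: Nodes that satisfy \eqref{eq:C2}.} Condition \eqref{eq:C2} is the hypothesis of Lemma~\ref{lem:ineq}. From $o(H)=R^2o(L)$ we get $S(H,L)=(1-L)/R$ and $S(L,H)=R(1-H)$. Substituting the definitions of $H$ and $L$ then gives
\begin{equation}\label{eq:id}
\frac{H-L}{Rq-H}=\frac{1-H+S(H,L)}{H},\qquad
\frac{H-L}{L-q/R}=\frac{1-L+S(L,H)}{L}.
\end{equation}
Let $U=d/(1-\overline x)=d+d\,o(\overline x)$ and $V=d/(1-\underline x)=d+d\,o(\underline x)$. By \eqref{eq:ext}, $1/U\ge1-\alpha/V$.

If $\gamma\le0$, then $V\ge d+bL=1+\gamma$, and so $U\le(1+\gamma)/(1-\Delta)$. Subtracting $d$ gives the first inequality in
\[
d\,o(\overline x)\le bH+\frac{\alpha\Delta}{1-\Delta}<bH+b(Rq-H)=Rbq .
\]
The second follows from \eqref{eq:id} and \eqref{eq:B} with $(p,r)=(H,L)$.

If $\gamma>0$, then \eqref{eq:ext} also gives $1/V\le1-\gamma/U$. Combining the two inequalities, we find $U\le(1-\alpha\gamma)/(1-\alpha)$ and $V\ge(1-\alpha\gamma)/(1-\gamma)$. Hence
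\[
d\,o(\overline x)\le bH+\frac{\alpha\Delta}{1-\alpha}<Rbq,\qquad
d\,o(\underline x)\ge bL-\frac{\gamma\Delta}{1-\gamma}>bq/R .
\]
The strict inequalities follow from \eqref{eq:id} and \eqref{eq:A}, with $(p,r)=(H,L)$ and $(p,r)=(L,H)$, respectively. This proves \eqref{eq:goal}, and so $\Omega=\{\tilde x\}$.
\end{proof}

The following special cases can be checked without computing $\tilde x$.

\begin{corollary}\label{cor:global}
Suppose that Assumptions \ref{a:x0}--\ref{a:irr} hold, that $\rho(M^l)>1\ge\rho(M^k)$ for all $k\ne l$, and that $\delta_i^l>0$ for all $i$. The conclusion of Theorem~\ref{thm:global} holds in each of the following cases:
\begin{enumerate}
\item $h\le\frac89h_{\max}$;
\item $h\delta_i^l\le\frac45$ for all $i$;
\item $\delta_1^l=\dots=\delta_n^l$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first two cases every node satisfies \eqref{eq:C2}. In the third, let $d$ be the common value of the $d_i$, and let $\tilde x_j$ be the largest entry of $\tilde x$. Then $\tilde y_i\le\tilde x_j$ for all $i$, and \eqref{eq:eq} at node $j$ gives $d\le1-\tilde x_j$. So every node satisfies \eqref{eq:C1}.
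\end{proof}

\begin{remark}
Condition \eqref{eq:old} reads $d_i+b_i\le1$ and implies both \eqref{eq:C1} and \eqref{eq:C2}. It covers half of the square $[0,1]^2$ of pairs $(d_i,b_i)$ allowed by Assumption~\ref{a:h}, whereas \eqref{eq:C2} covers $14/15$ of it. Condition \eqref{eq:C1} is the sign condition that is derived from \eqref{eq:old} and then exploited in \cite{prasse,liu}. Nodes that satisfy only \eqref{eq:C2} do not have this sign property.
\end{remark}

\section{Sustained Oscillations}\label{sec:osc}

In view of Theorem~\ref{thm:local} and Corollary~\ref{cor:global}, one might expect global stability for all $h\le h_{\max}$. In this section we show that this is false. We take $h=1$ and fix $\theta\in(0,1/2]$.

The network is a long loop around which isolated pulses of infection travel. One part of the loop restores the height of the pulses, at the price of raising the background infection between them. A second part lowers the background and leaves the pulses almost unchanged. It can do so because a node that is infected at one step has fewer susceptibles at the next, so a small pulse gradually erases whatever travels immediately behind it.

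\subsection{Circuits}

A \emph{signal} is a sequence $\xi:\Z\to[0,\theta]$. For $a\in[0,\theta]$, let $\zeta=N_a\xi$ be the signal that satisfies
\begin{equation}\label{eq:N}
\zeta_t=(1-\zeta_{t-1})\xi_t+a\zeta_{t-1},\quad\text{or equivalently}\quad
\zeta_t-a=(1-\zeta_{t-1})(\xi_t-a).
\end{equation}
It exists and is unique: the right side of the first equation is a convex combination of $\xi_t$ and $a$, and it is a contraction in $\zeta$ because $|a-\xi_t|\le1/2$. We will often use that $\zeta_t$ lies between $\xi_t$ and $a$. If $\zeta'=N_a\xi'$, then
\begin{equation}\label{eq:diff}
\zeta_t-\zeta'_t=(a-\xi_t)(\zeta_{t-1}-\zeta'_{t-1})+(1-\zeta'_{t-1})(\xi_t-\xi'_t),
\end{equation}
and therefore
\begin{equation}\label{eq:fade}
|\zeta_t-\zeta_t'|\le\sum_{j\ge0}2^{-j}|\xi_{t-j}-\xi'_{t-j}| .
\end{equation}
So $N_a$ is causal and has fading memory in the sense of \cite{boyd}. It commutes with time shifts and maps the zero signal to itself.

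\begin{definition}
A \emph{circuit} with input signal $\xi$ is a finite list of nodes that obey
\[
x_i[t+1]=a_ix_i[t]+(1-x_i[t])y_i[t],\qquad t\in\Z .
\]
Here $a_i\in[0,\theta]$, and $y_i[t]$ is a fixed combination, with nonnegative weights of sum at most one, of $\xi_t$, the constant $\theta$, and the states $x_j[t]$ of earlier nodes. The \emph{response} to $\xi$ is the unique solution with values in $[0,\theta]$, given recursively by $x_i[t+1]=(N_{a_i}y_i)_t$. The \emph{output} is the state of the last node.
\end{definition}

For example, a path of $j$ nodes computes a composition of $j$ operators $N_a$, delayed by $j$ steps.

For $E\subset\Z$, let $\Pp_E(\lambda,\epsilon)$ be the set of signals that are at least $\lambda$ on $E$ and at most $\epsilon$ off $E$. Call $E$ \emph{$G$-separated} if distinct elements of $E$ differ by at least $G$. We write
\[
(\lambda,\epsilon)\leadsto(\lambda',\epsilon')
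\]
if there are a circuit and integers $\tau,G\ge1$ such that, for every $G$-separated $E$, each input in $\Pp_E(\lambda,\epsilon)$ has its output in $\Pp_{E+\tau}(\lambda',\epsilon')$. Connecting circuits in series shows that this relation is transitive.

The first lemma restores the pulses.

\begin{lemma}\label{lem:amp}
For every $\epsilon\in(0,\theta)$ there is $\eta\in(0,\theta/8]$ such that $(\theta/4,\eta)\leadsto(2\theta/3,\epsilon)$.
\end{lemma}
\begin{proof}
Let $a=\epsilon/4$. Choose, in this order, a positive integer $p$, a number $c\in(0,a)$, and a positive integer $r$ such that
\[
(1-a)^p\le a,\qquad(1-c)^p\ge0.9,\qquad(1-c\theta/4)^r\le0.1 .
\]
Let $\Psi\xi=N_a^pN_\theta^r(c\xi)$. A path of $r+p$ nodes computes $\Psi$ with delay $r+p$.

First let $\xi$ be a single pulse, that is, $\xi_0=\lambda\in[\theta/4,\theta]$ and $\xi_t=0$ otherwise. By \eqref{eq:N}, the signal $\zeta=N_\theta^r(c\xi)$ vanishes for $t<0$ and satisfies
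\[
\zeta_0=c\lambda,\qquad\zeta_1=\theta\big(1-(1-c\lambda)^r\big)\ge0.9\,\theta>a .
\]
Call a signal \emph{unimodal} if it vanishes for $t<0$ and has no positive increment after a negative one. The operator $N_\theta$ preserves this property. Indeed, if $v=N_\theta u$, then
\[
v_t-v_{t-1}=(1-v_{t-1})(u_t-u_{t-1})+(\theta-u_{t-1})(v_{t-1}-v_{t-2}),
\]
and both coefficients are nonnegative. At the first negative increment of $v$, the increment of $u$ must be negative. All later increments of $u$, and hence of $v$, are then nonpositive. So $\zeta$ is unimodal, and $\{t:\zeta_t>a\}$ is an interval that starts at $1$.

Now apply $N_a$ to $\zeta$ a total of $p$ times. The entries at $t\le0$ do not change, so $(\Psi\xi)_1\ge(1-c)^p\zeta_1\ge0.81\,\theta$. Entries that are at most $a$ remain so, and entries that are at least $a$ remain so. If $t\ge2$ and $\zeta_t>a$, then $\zeta_{t-1}>a$, and \eqref{eq:N} gives $(\Psi\xi)_t-a\le(1-a)^p\le a$. Thus $(\Psi\xi)_t\le\epsilon/2$ for all $t\ne1$.

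By \eqref{eq:fade}, there is a summable sequence $\pi_j\ge0$ such that $|(\Psi\xi)_t-(\Psi\xi')_t|\le\sum_{j\ge0}\pi_j|\xi_{t-j}-\xi'_{t-j}|$ for all signals $\xi,\xi'$. Choose $G\ge2$ and $\eta\in(0,\theta/8]$ with
\[
\sum_{j\ge G}\pi_j+\eta\sum_{j\ge0}\pi_j\le\epsilon/10 .
\]
Let $E$ be $G$-separated, let $\xi\in\Pp_E(\theta/4,\eta)$, and fix $t$. The window $\{t-G+1,\dots,t\}$ contains at most one point of $E$. Let $\xi'$ equal $\xi$ at that point, if there is one, and vanish elsewhere. Then $|(\Psi\xi)_t-(\Psi\xi')_t|\le\epsilon/10$, and $\xi'$ is zero or a shifted single pulse. Hence $\Psi\xi\in\Pp_{E+1}(2\theta/3,\epsilon)$.
\end{proof}

The second lemma halves the background. The loss in pulse height is summable over repeated halvings.

\begin{lemma}\label{lem:pur}
For all sufficiently large integers $K$, depending only on $\theta$, and all $\lambda\in[\theta/2,\theta]$,
\[
(\lambda,2^{-K})\leadsto(\lambda-4K^{-2},2^{-K-1}).
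\]
\end{lemma}
\begin{proof}
Throughout, $K$ is large in terms of $\theta$. Set
\[
\epsilon=2^{-K},\quad a=\epsilon/4,\quad c=K^5\epsilon,\quad p=\lceil K^{-3}/\epsilon\rceil,\quad T=Kp,\quad T'=\lceil\sqrt K/a\rceil .
\]
Given an input $\xi$, let $\xi^j=N_0^j\xi$ and $\zeta^0=(1-\frac{\epsilon}{2\theta})\xi+\frac{\epsilon}{2\theta}\,\theta$. For $0\le j<T$, define
\[
\zeta^{j+1}=\begin{cases}
N_0\big((1-c)\zeta^j+c\,\xi^{j-r}_{\,\cdot\,+r}\big),&\text{if }j=(r-1)p\text{ with }2\le r\le K,\\
N_0\zeta^j,&\text{otherwise.}
\end{cases}
\]
We call the mixing operation in the first case \emph{injection $r$}. Finally, let $\omega^j=N_a^j\zeta^T$ for $0\le j\le T'$.

These signals are computed by a circuit made of two paths. At time $t$, node $j$ of the first path has state $\xi^j_{t-j}$. Node $j$ of the second has state $\zeta^j_{t-j}$ for $j\le T$, and $\omega^{j-T}_{t-j}$ for $T<j\le T+T'$. Injection $r$ is an edge of weight $c$ from node $j-r$ of the first path to node $j+1$ of the second, where $j=(r-1)p>r$. The output is $\omega^{T'}$, delayed by $T+T'$.

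Let $E$ be $(K+3)$-separated and let $\xi\in\Pp_E(\lambda,\epsilon)$. The sets $E-r$, $-1\le r\le K+1$, are disjoint. Put $Z=E+\{-K+1,\dots,-1\}$. Steps 1--3 show that $\zeta^T$ is very small on $Z$, and Steps 4 and 5 show that this protects the pulses while the background is lowered. We use the bounds
\[
(1-u_{t-1})u_t\le(N_0u)_t\le u_t,
\]
which hold for every signal $u$.

\emph{Step 1: Upper bounds.} Off $E$ we have $\xi^j\le\epsilon$ and $\zeta^0\le3\epsilon/2$. Say that injection $r$ \emph{hits} the positions in $E-r$. It adds at most $c/2$ at these positions and at most $c\epsilon$ at all others. Thus, during the computation of $\zeta^T$, the entry at a position outside $E$ is at most $3\epsilon/2+Kc\epsilon\le2\epsilon$ until that position is hit. It is always at most $2\epsilon+c/2\le c$.

\emph{Step 2: Lower bounds.} Let $Q=(1-c)^K(1-2\epsilon)^T$, so that $Q\ge1-3K^{-2}$. If $t\notin Z\cup(E+1)$, then $t-1$ lies outside $E$ and is never hit, so $\zeta_t^T\ge Q\zeta_t^0$. Since $\zeta^0\ge\xi$ and $\zeta^0\ge\epsilon/2$,
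\begin{equation}\label{eq:low}
\zeta^T\ge\lambda-3K^{-2}\ \text{ on }E,\qquad\zeta^T\ge a\ \text{ off }Z\cup(E+1).
\end{equation}
In the same way, $\xi^j\ge Q\lambda$ on $E$ for $j\le T$.

\emph{Step 3: The entries on $Z$.} Let $2\le r\le K$ and $t\in E-r$. Injection $r$ raises the entry at $t$ to at least $cQ\lambda$, and $t-1$ is not hit by injections $2,\dots,r$. Hence
\[
\zeta_t^j\ge cQ^2\lambda\ge c\theta/4\quad\text{for }(r-1)p<j\le rp .
\]
Each of these $p$ applications of $N_0$ multiplies the entry at $t+1$ by at most $1-c\theta/4$. Since $cp\ge K^2$, we get $\zeta^{rp}_{t+1}\le e^{-\theta K^2/4}\le\epsilon^2$. The later injections do not hit $t+1$, and together they add at most $Kc\epsilon$. Therefore
\begin{equation}\label{eq:hole}
\zeta^T\le2K^6\epsilon^2\le a\quad\text{on }Z .
\end{equation}

\emph{Step 4: The pulses survive.} Consider a point of $E$, which we may take to be $0$. We claim that
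\[
\omega_t^j\le(1-2a)^{-j}\,2^{-t}K^6\epsilon^2\quad\text{for }-K\le t\le-1,\ 0\le j\le T' .
\]
For $t=-K$ this holds because $\omega^j_{-K}\le c$ by Step 1. For $j=0$ and $t>-K$ it follows from \eqref{eq:hole}. The other cases follow by induction from $\omega_t^j\le\omega_t^{j-1}+a\omega_{t-1}^j$. As $T'\le5\sqrt K/\epsilon$ and $(1-2a)^{-T'}\le e^{3\sqrt K}$,
\[
\sum_{j=1}^{T'}\omega_{-1}^j\le10K^7e^{3\sqrt K}\,2^{-K}\le K^{-2}.
\]
Also $\omega_0^j\ge\omega_0^{j-1}-\omega_{-1}^j$. With \eqref{eq:low}, this shows that $\omega^j\ge\lambda-4K^{-2}\ge\theta/4$ on $E$ for all $j\le T'$.

\emph{Step 5: The background falls.} By Step 4 and \eqref{eq:N}, $\omega^j\ge a\theta/4$ on $E+1$ for $1\le j\le T'$. By \eqref{eq:low}, the same bound then holds everywhere off $Z$. If $t\notin E\cup Z$, then $t-1\notin Z$, so \eqref{eq:N} and Step 1 give
\[
\omega_t^{T'}\le a+c\,(1-a\theta/4)^{T'}\le a+K^5e^{-\theta\sqrt K/4}\,\epsilon\le\epsilon/2 .
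\]
On $Z$ we have $\omega^{T'}\le a$ by \eqref{eq:hole}. Hence $\omega^{T'}\in\Pp_E(\lambda-4K^{-2},\epsilon/2)$.
\end{proof}

\subsection{Closing the Loop}

\begin{theorem}\label{thm:osc}
For every $\theta\in(0,1/2]$ there are integers $n_0\ge1$ and $\tau\ge2$ with the following property. Let $m,\nu\ge1$, $n=\nu n_0+1$, and $h=1$. There is a nonempty open set of parameters $(\beta_{ij}^k,\delta_i^k)$ for which:
\begin{enumerate}
\item all rates are positive, $h<h_{\max}$, and $1-2\theta<\delta_i^1<1$ for all $i$;
\item $\rho(M^1)>1$, and $\rho(M^k)<1$ for $k\ge2$;
\item for each of the $2^\nu$ sets $F\subset\{0,\dots,\nu-1\}$, there is a nonempty open set of initial states in the interior of $\D$ whose trajectories satisfy, for all $t\ge0$,
\[
x_n^1[t]\ge\theta/3\ \text{ if }t\in\tau(F+\nu\Z),\qquad x_n^1[t]\le\theta/8\ \text{ otherwise.}
\]
\end{enumerate}
In particular, the trajectories with $F\neq\emptyset$ do not converge.
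\end{theorem}
\begin{proof}
\emph{Step 1: A nominal network.} Choose $K_0$ so large that $2^{-K_0}<\theta$, that $\sum_{K\ge K_0}4K^{-2}\le\theta/6$, and that Lemma~\ref{lem:pur} applies to all $K\ge K_0$. Let $\eta$ be given by Lemma~\ref{lem:amp} for $\epsilon=2^{-K_0}$. Apply that lemma and then Lemma~\ref{lem:pur} with $K=K_0,K_0+1,\dots$, until the background is at most $\eta/2$. This gives
\[
(\theta/4,\eta)\leadsto(\theta/2,\eta/2).
\]
Copies of this circuit can be connected in series without changing $G$, so we may assume that $\tau\ge\max\{G,2\}$. Let $n_0$ be its number of nodes. Connect $\nu$ copies in series, and let $\Phi$ be the map from input to output. For any $F$, the set $E=\tau(F+\nu\Z)$ is $G$-separated and satisfies $E+\nu\tau=E$. Hence
\begin{equation}\label{eq:trap}
\Phi\big(\Pp_E(\theta/4,\eta)\big)\subset\Pp_E(\theta/2,\eta/2).
\end{equation}

Number the nodes of this circuit $2,\dots,n$. Add a node $1$ that obeys $x_1[t+1]=\theta x_1[t]+(1-x_1[t])x_1[t]$ and so has the fixed point $\theta$. In the circuit, replace the constant $\theta$ by $x_1[t]$ and the input by $\frac34x_n[t]$. The result is a single virus system of the form \eqref{eq:dis}, with healing rates in $[1-\theta,1]$ and an infection matrix whose row sums are at most one. Call its map $f^\circ$. It does not depend on $F$.

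The $\nu\tau$-periodic signals in $\Pp_E(\theta/4,\eta)$ form a compact convex set of finite dimension. By \eqref{eq:fade} and \eqref{eq:trap}, $\frac34\Phi$ maps this set continuously into itself. Brouwer's theorem gives a fixed point $\bar\xi$. The response $\bar x$ to $\bar\xi$, with $\bar x_1=\theta$, is a periodic orbit of $f^\circ$.

\emph{Step 2: Robustness.} Let $\mu_i=4^i\mu/\theta$, where $\mu>0$ is chosen so that $\mu_n\le\eta/2$. Consider any sequence $x[t]\in[0,1]^n$ such that
\begin{equation}\label{eq:pseudo}
\|x[0]-\bar x[0]\|\le\mu,\qquad\|x[t+1]-f^\circ(x[t])\|\le\mu\quad\text{for }t\ge0 .
\end{equation}
We prove by induction on $t\ge0$ that
\begin{equation}\label{eq:claim}
\theta/3\le x_n[t]\le4\theta/3\ \text{ if }t\in E,\qquad x_n[t]\le\eta\ \text{ otherwise.}
\end{equation}
Assume this for all times $s$ with $0\le s<t$. Put $\xi_s=\frac34x_n[s]$ for those $s$, and $\xi_s=\bar\xi_s$ for all other $s\in\Z$. Then $\xi\in\Pp_E(\theta/4,\eta)$. Let $\hat x$ be the response to $\xi$, with $\hat x_1=\theta$. By causality, $\hat x[0]=\bar x[0]$.

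We show that $|x_i[s]-\hat x_i[s]|\le\mu_i$ for all $i$ and $0\le s\le t$. This is true at $s=0$. Suppose it is true at some $s<t$. Since $f_1^\circ(x)-\theta=(1-x_1)(x_1-\theta)$ and $x_1[s]\ge\theta/2$, the next error at node $1$ is at most $(1-\theta/2)\mu_1+\mu\le\mu_1$. For $i\ge2$, apply the identity \eqref{eq:diff} with the unprimed quantities taken from $\hat x$. Both sequences receive the same input $\xi_s$, so the next error at node $i$ is at most $\mu_i/2+\mu_{i-1}+\mu\le\mu_i$.

It follows that $|x_n[t]-(\Phi\xi)_t|\le\eta/2\le\theta/16$. Together with \eqref{eq:trap}, this proves \eqref{eq:claim}.

\emph{Step 3: Perturbation.} As nominal parameters, take those of $f^\circ$ for virus $1$, and $B^k=0$, $D^k=I/2$ for $k\ge2$. For $\mu'>0$, consider the parameters at distance less than $\mu'$ from these for which all rates are positive and $h_{\max}>1$. They form an open set. It is nonempty, since we can multiply the nominal rates by a factor slightly below one and then add a much smaller positive number to every infection rate.

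Let $\mu'\le\mu/(n+m)$ be small. Then $\delta_i^1>1-2\theta$. The $(1,1)$ entry of $M^1$ is close to $1+\theta$, so $\rho(M^1)>1$. For $k\ge2$, the row sums of $M^k$ are less than one, so $\rho(M^k)<1$ and $\|x^k[t]\|$ is nonincreasing. This proves the first two claims.

Take any initial state in the interior of $\D$ at distance less than $\mu'$ from $(\bar x[0],\0,\dots,\0)$. By Lemma~\ref{lem:box}, $x^1[t]\in[0,1]^n$. The healing rates, the infection rates, and the other viruses contribute at most $\mu'$, $n\mu'$, and $(m-1)\mu'$, respectively, to $\|x^1[t+1]-f^\circ(x^1[t])\|$. So $x^1[t]$ satisfies \eqref{eq:pseudo}, and the third claim follows from \eqref{eq:claim} and $\eta\le\theta/8$.
\end{proof}

By Theorem~\ref{thm:local}, these oscillations coexist with a locally exponentially stable endemic equilibrium. By Corollary~\ref{cor:global}, they disappear if the same rates are used with $h=8/9$. Since $\theta$ can be arbitrarily small, the third case of Corollary~\ref{cor:global} does not extend to healing rates that agree within a fixed factor greater than one. Combining the first case with Theorem~\ref{thm:osc} gives the following.

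\begin{corollary}\label{cor:kappa}
Consider the systems that satisfy Assumptions \ref{a:x0}--\ref{a:irr} and in which exactly one virus is above its threshold, this virus having positive healing rates. Let $\kappa^*$ be the supremum of the $\kappa\le1$ such that the conclusion of Theorem~\ref{thm:global} holds for every such system with $h\le\kappa h_{\max}$. Then $8/9\le\kappa^*<1$.
\end{corollary}

\section{Conclusion}\label{sec:con}

We have extended the threshold theorem of \cite{source} to the case of one virus above its threshold, with positive healing rates, without assuming monotone dynamics. The endemic equilibrium is locally exponentially stable throughout the well-posed range. It attracts all states in which the virus is present when $h\le\frac89h_{\max}$ or when the healing rates of the virus are equal, and it can fail to do so for some $h<h_{\max}$.

We have not determined $\kappa^*$, and we do not claim that $8/9$ is optimal. The networks of Theorem~\ref{thm:osc} are directed and far too large to simulate. It would be interesting to know whether small networks, or networks with symmetric infection rates, can oscillate above the threshold. When several viruses are above their thresholds, Theorem~\ref{thm:local} still applies, but our global convergence result does not.

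\end{document}
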